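# A one-separation proof of stable strong duality for multi-composed optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Grad, Wanka and Wilfer characterized stable strong Lagrange duality for constrained multi-composed problems by a closedness type regularity condition. We give a short proof of both implications under their hypotheses: Hausdorff locally convex spaces, a feasible problem, closed convex constraint set and epigraphs, and increasing outer functions with compatible domains. The only theorem used is the strict separation of a polytope from a closed convex set, and it is applied once. The same argument yields their ε-optimality conditions and, at feasible points, their ε-subdifferential formula. An example shows that this formula can fail at infeasible points.

**Key words:** multi-composed functions, conjugate functions, stable strong duality, regularity conditions, strict separation, ε-subdifferentials

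## 1 Introduction and preliminaries

Objective functions of the form $f\circ F^1\circ\dots\circ F^n$ occur in fractional programming and entropy optimization. Wanka and Wilfer [11] introduced a Lagrange dual for their minimization, treating the intermediate values of the composition as new variables. The main theorem of Grad, Wanka and Wilfer [7, Theorem 2.1] says that strong duality holds under every continuous linear perturbation of the objective exactly when a certain set is closed regarding a subspace. Their proof combines four lemmas with a result from [11] and a general stable duality theorem from [6].

The shortest earlier route known to us uses the generalized Moreau-Rockafellar formula of Boţ, Grad and Wanka [2] (see also [1]), whose standard proof applies the Fenchel-Moreau theorem twice. For a single composition, short derivations of the conjugate formula under sufficient conditions are due to Hiriart-Urruty [8] and, in finite dimensions, to Burke, Hoheisel and Nguyen [4] and Vielma [10].

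In this note we prove the theorem of [7] directly. We separate a polytope from a closed convex set and read the conclusion off the resulting inequality by substituting points of the polytope. The contribution is this argument, given in Lemma 2.2, and Remark 2.1 compares it with the usual one. Section 3 derives the results on ε-subdifferentials and ε-optimality from the same lemma.

We now fix the notation. All spaces are real Hausdorff locally convex spaces, and duals carry the weak\* topology. Thus the sets
$$\{e^*\in X^*:|\langle e^*,b_j\rangle|<1,\ j=1,\dots,m\},\qquad m\ge1,\quad b_1,\dots,b_m\in X,$$
form a base of neighborhoods of the origin in $X^*$. A set $M$ is *closed regarding* a subspace $\mathcal U$ if $\operatorname{cl}M\cap\mathcal U=M\cap\mathcal U$. The indicator function of a set $S$ is denoted by $\delta_S$, and the optimal value of a problem $(P)$ by $v(P)$.

The conjugate of a proper function $h:X\to\mathbb R\cup\{+\infty\}$ is $h^*(x^*)=\sup_{x\in X}\{\langle x^*,x\rangle-h(x)\}$. It never equals $-\infty$, and the *Young-Fenchel gap* $h(x)+h^*(x^*)-\langle x^*,x\rangle$ is nonnegative. For $\varepsilon\ge0$, the ε-subdifferential $\partial_\varepsilon h(x)$ consists of those $x^*$ for which this gap is at most $\varepsilon$. It is empty outside $\operatorname{dom}h$.

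For a convex cone $Q\subseteq Z$ containing the origin, $z\leqq_Qz'$ means $z'-z\in Q$, and $\overline Z$ is $Z$ with a greatest element $+\infty_Q$ added. A function $F:X\to\overline Z$ is *proper* if $\operatorname{dom}F=F^{-1}(Z)$ is nonempty. It is *$Q$-convex*, respectively *$Q$-epi closed*, if the set
$$\{(x,z)\in\operatorname{dom}F\times Z:F(x)\leqq_Qz\}$$
is convex, respectively closed, in $X\times Z$. For $z^*$ in the dual cone $Q^*=\{z^*\in Z^*:\langle z^*,q\rangle\ge0\ \forall q\in Q\}$, the function $(z^*F)$ equals $\langle z^*,F(\cdot)\rangle$ on $\operatorname{dom}F$ and $+\infty$ elsewhere, even when $z^*=0$. In compositions, infinite arguments give infinite values.

We use one result without proof.

**Strict separation theorem** ([9, Theorem 3.4(b)]). *Let $C$ and $D$ be disjoint nonempty convex subsets of a locally convex space, with $C$ closed and $D$ compact. Then some continuous linear functional $L$ satisfies $\sup_CL<\min_DL$.*

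## 2 Stable strong Lagrange duality for multi-composed problems

Let $n\ge1$ and consider the problem
$$(P^C)\qquad\inf_{x\in\mathcal A}(f\circ F^1\circ\dots\circ F^n)(x),\qquad\mathcal A=\{x\in S:g(x)\in-Q\}.$$
Here $X_0,\dots,X_{n-1},Z$ are ordered by convex cones $K_0,\dots,K_{n-1},Q$. The data are $S\subseteq X_n$, $f:X_0\to\mathbb R\cup\{+\infty\}$, $F^i:X_i\to\overline X_{i-1}$ for $i=1,\dots,n$, and $g:X_n\to\overline Z$. Writing $F^0:=f$, we assume throughout the hypotheses of [7]:

- **(H1)** $S$ is closed and convex, $f$ is proper, convex and lower semicontinuous, $F^i$ is proper, $K_{i-1}$-convex and $K_{i-1}$-epi closed for $i=1,\dots,n$, and $g$ is proper, $Q$-convex and $Q$-epi closed.
- **(H2)** Each of $F^0,\dots,F^{n-1}$ is increasing on its domain with respect to the given orders.
- **(H3)** $F^i(\operatorname{dom}F^i)\subseteq\operatorname{dom}F^{i-1}$ for $i=1,\dots,n-1$. The set $\mathcal A\cap\operatorname{dom}F^n$ is nonempty, and $F^n$ maps it into $\operatorname{dom}F^{n-1}$.

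Put $\varphi:=f\circ F^1\circ\dots\circ F^n+\delta_{\mathcal A}$ and
$$Y:=X_0\times\dots\times X_n,\qquad W:=X_0\times\dots\times X_{n-1}\times Z,\qquad K:=K_0\times\dots\times K_{n-1}\times Q.$$
For $x\in X_n$ define $\hat x=(x^0,\dots,x^n)$ by $x^n=x$ and $x^{i-1}=F^i(x^i)$. By (H3), $\operatorname{dom}\varphi=\mathcal A\cap\operatorname{dom}F^n\neq\emptyset$. For $x\in\operatorname{dom}\varphi$ one has $x^i\in\operatorname{dom}F^i$ for all $i$, and $\varphi(x)=f(x^0)$.

A multiplier $z^*=(z^{0*},\dots,z^{n*})\in K^*=K_0^*\times\dots\times K_{n-1}^*\times Q^*$ determines the proper functions
$$\ell_0:=f,\qquad\ell_i:=(z^{(i-1)*}F^i)\quad(1\le i\le n-1),\qquad\ell_n:=(z^{(n-1)*}F^n)+(z^{n*}g)+\delta_S,$$
whose dependence on $z^*$ we suppress. For $x^*\in X_n^*$ let
$$d(x^*,z^*):=\sum_{i=0}^{n-1}\ell_i^*(z^{i*})+\ell_n^*(x^*).$$
The Lagrange dual of $(P^C)$ is
$$(D^{C_L})\qquad\sup_{z^*\in K^*}\{-d(0,z^*)\}.$$

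Written in coordinates, the set $M\subseteq Y^*\times\mathbb R$ of [7] consists of the points
$$\big(u^{0*}-z^{0*},\dots,u^{(n-1)*}-z^{(n-1)*},\,u^{n*},\,r_0+\dots+r_n\big)$$
with $z^*\in K^*$ and $(u^{i*},r_i)\in\operatorname{epi}\ell_i^*$ for $i=0,\dots,n$. As no $\ell_i^*$ takes the value $-\infty$, this means
$$(y^*,r)\in M\iff\exists z^*\in K^*:\ \sum_{i=0}^{n-1}\ell_i^*(y^{i*}+z^{i*})+\ell_n^*(y^{n*})\le r.\tag{1}$$
We abbreviate $(0,\dots,0,x^*)\in Y^*$ to $(0,x^*)$. In particular,
$$(0,x^*,r)\in M\iff\exists z^*\in K^*:\ d(x^*,z^*)\le r.\tag{2}$$
The regularity condition is
$$(RC_L)\quad\Big|\quad M\text{ is closed regarding }\ \mathcal U:=\{(0,x^*,r):x^*\in X_n^*,\ r\in\mathbb R\}.$$

Since (2) describes $M\cap\mathcal U$, it remains to describe $\operatorname{cl}M\cap\mathcal U$. Let $C$ be the set of all $(y,w,t)\in Y\times W\times\mathbb R$ such that
$$f(y^0)\le t,\qquad F^i(y^i)\leqq_{K_{i-1}}y^{i-1}+w^{i-1}\quad(1\le i\le n),\qquad g(y^n)\leqq_Qw^n,\qquad y^n\in S.$$
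By (H1), each condition defines the preimage of a closed convex set under a continuous linear map. Hence $C$ is closed and convex. The first lemma expresses $\varphi$ and $M$ through $C$.

**Lemma 2.1.** *(a) If $x\in\operatorname{dom}\varphi$, then $(\hat x,0,\varphi(x))\in C$. If $(y,0,t)\in C$, then $\varphi(y^n)\le t$.*

*(b) One has $(y^*,r)\in M$ if and only if some $z^*\in W^*$ satisfies*
$$\sup_{(y,w,t)\in C}\{\langle y^*,y\rangle-\langle z^*,w\rangle-t\}\le r.$$

**Proof.** (a) The first assertion follows from the definition of $\hat x$. If $(y,0,t)\in C$, then $x:=y^n\in\operatorname{dom}\varphi$ and $y^i\in\operatorname{dom}F^i$ for all $i$. Starting from $x^{n-1}=F^n(y^n)\leqq_{K_{n-1}}y^{n-1}$, (H2) gives successively
$$x^{i-1}=F^i(x^i)\leqq_{K_{i-1}}F^i(y^i)\leqq_{K_{i-1}}y^{i-1},\qquad i=n-1,\dots,1.$$
Thus $\varphi(x)=f(x^0)\le f(y^0)\le t$.

(b) The set $C$ is nonempty, and adding an element of $K$ to $w$ keeps a point in $C$. So the supremum is $+\infty$ unless $z^*\in K^*$. For $z^*\in K^*$ and fixed admissible $y$, the expression is maximized by $t=f(y^0)$, $w^{i-1}=F^i(y^i)-y^{i-1}$ and $w^n=g(y^n)$. The supremum therefore equals
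$$\sup_{y\in Y}\Big\{\sum_{i=0}^{n-1}\big[\langle y^{i*}+z^{i*},y^i\rangle-\ell_i(y^i)\big]+\langle y^{n*},y^n\rangle-\ell_n(y^n)\Big\}.$$
The variables $y^i$ are independent, so this is the sum in (1). $\square$

The next lemma is the main step.

**Lemma 2.2.** *For all $x^*\in X_n^*$ and $r\in\mathbb R$,*
$$(0,x^*,r)\in\operatorname{cl}M\iff\varphi^*(x^*)\le r.\tag{3}$$

**Proof.** "$\Rightarrow$": Let $x\in\operatorname{dom}\varphi$. By Lemma 2.1, every $(y^*,s)\in M$ satisfies $\langle y^*,\hat x\rangle-\varphi(x)\le s$. This inequality passes to $\operatorname{cl}M$, so $\langle x^*,x\rangle-\varphi(x)\le r$.

"$\Leftarrow$": Since $\operatorname{cl}M$ is closed, we may assume $\varphi^*(x^*)<r$. Given $b_1,\dots,b_m\in Y$ with $m\ge1$, we have to find $(y^*,r)\in M$ such that $|\langle y^*-(0,x^*),b_j\rangle|<1$ for all $j$.

Fix $a\in\operatorname{dom}\varphi$, put $c:=r+\varphi(a)-\langle x^*,a\rangle>0$, and consider the polytopes
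$$P:=\operatorname{conv}\{0,\ \hat a\pm cb_1,\dots,\hat a\pm cb_m\},\qquad D:=\{(p,0,\langle x^*,p^n\rangle-r):p\in P\}.$$
As $\langle x^*,p^n\rangle-r<\varphi(p^n)$ for all $p$, Lemma 2.1(a) shows that the compact convex set $D$ does not meet $C$. Strict separation gives $(y^*,z^*,\lambda)\in Y^*\times W^*\times\mathbb R$ with
$$\sigma:=\sup_{(y,w,t)\in C}\{\langle y^*,y\rangle-\langle z^*,w\rangle-\lambda t\}<\langle y^*,p\rangle-\lambda(\langle x^*,p^n\rangle-r)\qquad\forall p\in P.$$
Also $\sigma\ge\langle y^*,\hat a\rangle-\lambda\varphi(a)$, because $(\hat a,0,\varphi(a))\in C$. With $e^*:=y^*-\lambda(0,x^*)$, these two bounds read
$$\langle e^*,\hat a\rangle-\lambda c\ \le\ \sigma-\lambda r\ <\ \langle e^*,p\rangle\qquad\forall p\in P.\tag{4}$$
We make three substitutions in (4).

- The midpoint $p=\hat a$ gives $\lambda>0$, so we may rescale the separating functional to have $\lambda=1$.
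- The point $p=0$ gives $\sigma<r$, so $(y^*,r)\in M$ by Lemma 2.1(b).
- The points $p=\hat a\pm cb_j$ give $|\langle e^*,b_j\rangle|<1$, as required. $\square$

**Theorem 2.1** ([7, Theorem 2.1]). *Under (H1)–(H3), the condition $(RC_L)$ is equivalent to stable strong duality for $(P^C)$ and $(D^{C_L})$, that is, to the validity for every $x^*\in X_n^*$ of*
$$\varphi^*(x^*)=\min_{z^*\in K^*}\Big\{f^*(z^{0*})+\sum_{i=1}^{n-1}(z^{(i-1)*}F^i)^*(z^{i*})+\big((z^{(n-1)*}F^n)+(z^{n*}g)+\delta_S\big)^*(x^*)\Big\}.\tag{5}$$

**Proof.** The expression in braces is $d(x^*,z^*)$. By (2) and (3), $(RC_L)$ says precisely that, for all $x^*\in X_n^*$ and $r\in\mathbb R$,
$$\varphi^*(x^*)\le r\iff\exists z^*\in K^*:\ d(x^*,z^*)\le r.$$
This follows from (5). Conversely, it implies $\varphi^*(x^*)\le d(x^*,z^*)$ for all $z^*\in K^*$. If $\varphi^*(x^*)$ is finite, the choice $r=\varphi^*(x^*)$ gives a $z^*$ with equality. If $\varphi^*(x^*)=+\infty$, every $z^*\in K^*$ gives equality. $\square$

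**Remark 2.1.** The set $C$ is the epigraph of the Lagrange perturbation function $\Phi$ of the reformulated problem in [7, 11]. Lemma 2.1 is the routine translation between the two problems; for the computation in part (b) compare [4, Lemma 6]. After this translation, the statement of Lemma 2.2 is an instance of the known formula
$$\operatorname{epi}(\Phi(\cdot,0))^*=\operatorname{cl}\operatorname{Pr}_{Y^*\times\mathbb R}(\operatorname{epi}\Phi^*),$$
see [1, 2]. The usual proof of that formula has the following steps.

1. Introduce $\eta=\inf_{z^*}\Phi^*(\cdot,z^*)$ and show that it is convex.
2. Apply the Fenchel-Moreau theorem to $\Phi$ to get $\eta^*=\Phi(\cdot,0)$.
3. Show that the lower semicontinuous hull $\operatorname{cl}\eta$ is proper.
4. Apply the Fenchel-Moreau theorem in the weak\* dual to get $(\Phi(\cdot,0))^*=\operatorname{cl}\eta$.
5. Identify $\operatorname{epi}(\operatorname{cl}\eta)$ with the closure of the projection.

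The Fenchel-Moreau theorem itself rests on separation, with an additional argument for vertical hyperplanes. Inequality (4) replaces all five steps. Because $\hat a\in P$, no vertical hyperplane can occur. We need neither the convexity of $M$ nor a description of the weak\* continuous linear functionals.

Obtaining multipliers by separating an epigraph from a convex set below it is classical and goes back to Fenchel's duality theorem [5]. What we add is the choice of $P$, which builds the prescribed weak\* neighborhood into the set being separated. We know of no earlier proof of Theorem 2.1 along these lines.

## 3 The ε-subdifferential formula and ε-optimality conditions

For $x\in X_n$ and $\varepsilon\ge0$, let $R_\varepsilon(x)$ be the set of all $x^*\in X_n^*$ for which there are $z^*\in K^*$ and $\varepsilon_0,\dots,\varepsilon_{n+1}\ge0$ with
$$\begin{gathered}z^{i*}\in\partial_{\varepsilon_i}\ell_i(x^i)\quad(0\le i\le n-1),\qquad x^*\in\partial_{\varepsilon_n}\ell_n(x),\\-\langle z^{n*},g(x)\rangle\le\varepsilon_{n+1},\qquad\varepsilon_0+\dots+\varepsilon_{n+1}=\varepsilon.\end{gathered}\tag{6}$$
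This is the right-hand side of the formula in [7, Theorem 3.1]. We prove that formula for $x\in\mathcal A$, and Remark 3.1 shows why the restriction is needed. As in [3, 7], we split $\varepsilon$ into Young-Fenchel gaps.

**Theorem 3.1.** *Under (H1)–(H3), the condition $(RC_L)$ holds if and only if $\partial_\varepsilon\varphi(x)=R_\varepsilon(x)$ for all $x\in\mathcal A$ and $\varepsilon\ge0$.*

**Proof.** For $x\in\mathcal A\setminus\operatorname{dom}F^n$ both sets are empty. Let $x\in\operatorname{dom}\varphi$, $x^*\in X_n^*$ and $z^*\in K^*$. The $n+2$ quantities that (6) bounds by $\varepsilon_0,\dots,\varepsilon_{n+1}$ are
$$\ell_i(x^i)+\ell_i^*(z^{i*})-\langle z^{i*},x^i\rangle\quad(0\le i\le n-1),\qquad\ell_n(x)+\ell_n^*(x^*)-\langle x^*,x\rangle,\qquad-\langle z^{n*},g(x)\rangle.$$
They are nonnegative, so suitable $\varepsilon_i$ exist exactly when their sum is at most $\varepsilon$. Since $F^i(x^i)=x^{i-1}$, the sum telescopes and this condition becomes
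$$\varphi(x)+d(x^*,z^*)-\langle x^*,x\rangle\le\varepsilon.\tag{7}$$
With $r:=\langle x^*,x\rangle-\varphi(x)+\varepsilon$, relations (2) and (3) now give
$$x^*\in R_\varepsilon(x)\iff(0,x^*,r)\in M,\qquad x^*\in\partial_\varepsilon\varphi(x)\iff(0,x^*,r)\in\operatorname{cl}M.$$
Hence $(RC_L)$ implies the formula.

Conversely, assume the formula, fix $x\in\operatorname{dom}\varphi$ and let $(0,x^*,r)\in\operatorname{cl}M$. Then $\varepsilon:=r+\varphi(x)-\langle x^*,x\rangle\ge0$ by (3), and the two equivalences yield $(0,x^*,r)\in M$. $\square$

**Remark 3.1.** In the preprint [7] the formula is stated for all $x$, but it can fail outside $\mathcal A$. Take $n=1$, $X_0=X_1=Z=S=\mathbb R$, $K_0=Q=\mathbb R_+$, $f(t)=t$, $F^1\equiv0$ and $g(x)=x$. Then (H1)–(H3) hold, $\varphi=\delta_{(-\infty,0]}$ and
$$d(x^*,z^*)=\delta_{\{1\}}(z^{0*})+\delta_{\{z^{1*}\}}(x^*).$$
Both sides of (5) equal $\delta_{[0,+\infty)}(x^*)$, so $(RC_L)$ holds. At $x=1$, the multiplier $z^*=(1,0)$ shows that $0\in R_0(1)$, whereas $\partial_0\varphi(1)=\emptyset$. Adding the requirement $g(x)\in-Q$ to (6) makes Theorem 3.1 valid on all of $X_n$, since both sets are then empty outside $\mathcal A$.

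The case $x^*=0$ gives the ε-optimality conditions of [7, Theorem 3.2].

**Corollary 3.1.** *Assume (H1)–(H3), and let $x\in\mathcal A$ and $\varepsilon\ge0$.*

*(a) If $(RC_L)$ holds and $x$ is ε-optimal for $(P^C)$, then (6) holds with $x^*=0$ for some $z^*\in K^*$ and $\varepsilon_0,\dots,\varepsilon_{n+1}\ge0$.*

*(b) If such $z^*$ and $\varepsilon_i$ exist, then, even without $(RC_L)$, $x$ is ε-optimal for $(P^C)$, $z^*$ is ε-optimal for $(D^{C_L})$, and $v(P^C)\le v(D^{C_L})+\varepsilon$.*

**Proof.** (a) The ε-optimality of $x$ means $0\in\partial_\varepsilon\varphi(x)$, so Theorem 3.1 applies.

(b) Condition (6) forces $x\in\operatorname{dom}F^n$, so (7) gives $\varphi(x)\le-d(0,z^*)+\varepsilon$. By (2) and (3), $\varphi^*(0)\le d(0,\cdot)$ on $K^*$. Therefore
$$-d(0,z^*)\le v(D^{C_L})\le v(P^C)\le\varphi(x)\le-d(0,z^*)+\varepsilon,$$
which contains all three assertions. $\square$
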